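\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\sn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{Wong--Zakai Renormalization Beyond Subcriticality for Stochastic Volterra Equations with Lipschitz Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a renormalized Wong--Zakai theorem for stochastic Volterra integral equations (SVIEs) in two regimes that finite perturbative expansions do not reach. The diffusion coefficient is only Lipschitz and nondegenerate, and the kernel may have Hurst index zero. We construct a deterministic vector field whose subtraction from the drift makes the solutions driven by piecewise linear Brownian paths converge to the It\^o solution, uniformly in time and in mean square. The theorem covers the log-modulated kernels $t^{-1/2}|\log t|^{-p}$ for large $p$, for which power counting predicts infinitely many divergent counterterms. For $t^{H-1/2}$ it gives the optimal rate $h^H$ up to logarithms for every $H\in(0,1/2)$, and nearly the same rate holds uniformly over the regularized kernels $(t+\epsilon)^{H-1/2}$. The counterterm is obtained from a fixed point argument. We also show that the uncorrected approximations can collapse to a deterministic constant.
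\end{abstract}

\section{Introduction}

Singular Volterra kernels describe random systems whose recent past carries unbounded weight. For such systems it is a basic question whether the equation driven by white noise is a limit of equations driven by ordinary functions. The answer determines how the model relates to physical noise, and whether its solution operator can be approximated by deterministic Volterra solution maps.

Consider the It\^o equation
\begin{equation}\label{eq:ito}
Y_t=y_0+\int_0^tK(t-s)b(Y_s)\,ds+\int_0^tK(t-s)\sigma(Y_s)\,dB_s,\qquad 0\le t\le T,
\end{equation}
and its pathwise approximation
\begin{equation}\label{eq:wz}
Y^h_t=y_0+\int_0^tK(t-s)(b-c_h)(Y^h_s)\,ds+\int_0^tK(t-s)\sigma(Y^h_s)\,dB^h_s .
\end{equation}
Here $B^h$ is the piecewise linear interpolation of $B$ with mesh $h$, and the counterterm $c_h:\R^d\to\R^d$ is a deterministic function of the current state alone.

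For a regular kernel and $\sigma\in C_b^2$, \citet{LJP} proved a Wong--Zakai theorem in which the correction is $K(0)\rho$, where $\rho=\frac12\sum_iD\sigma_i\,\sigma_i$. They used it to justify approximation by Fourier neural operators. Two of their experiments use $(t+\epsilon)^{H-1/2}$, and they leave open both the case $\epsilon=0$ and error bounds uniform in $\epsilon$.

The difficulty appears when their expansion on one mesh interval is continued to higher order. Put $\ell(h)=\sqrt hK(h)$. Formally, the terms with $2j$ noise factors produce a drift of size
\begin{equation}\label{eq:power}
h^{-1/2}\ell(h)^{2j-1}
\end{equation}
that involves $2j-1$ derivatives of $\sigma$. If $K(t)=t^{H-1/2}$, only finitely many of these terms diverge. This property is called subcriticality, and even then the divergent terms contain about $1/(2H)$ derivatives. If $K(t)=t^{-1/2}|\log t|^{-p}$, the size \eqref{eq:power} diverges for every $j$. Yet \eqref{eq:ito} makes sense in both cases for Lipschitz coefficients. The present paper shows that neither smoothness nor subcriticality is needed for renormalization when the noise is nondegenerate.

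First, Theorem~\ref{thm:main} constructs $c_h$ for every bounded, Lipschitz, uniformly elliptic $\sigma$. It applies to all fractional kernels, and also to kernels of Hurst index zero for which $\ell$ decays like a sufficiently high power of the logarithm.

Second, Theorem~\ref{thm:uniform} gives the rate $h^{H-\nu}$, for every $\nu>0$, uniformly over the kernels $(t+\epsilon)^{H-1/2}$ with $0\le\epsilon\le1$.

Third, Theorem~\ref{thm:collapse} describes what happens without the counterterm. Near a stable zero of $\rho$, the approximations converge to that zero at every positive time, and the noise disappears from the limit.

The closest earlier work is that of \citet{BFGMS}, who introduced renormalized Wong--Zakai approximations for rough volatility and treated rough Volterra dynamics by regularity structures; see also \citet{BFG}. It follows the theorem of \citet{HP} for the stochastic heat equation, which in turn extends \citet{WZ}. General counterterms for subcritical equations with smooth coefficients are described by \citet{BCCH}. Renormalization group constructions are due to \citet{Kup}, \citet{Duch} and \citet{CF}, and \citet{BB} study the growth of counterterms as criticality is approached. These works use subcriticality and expansions of finite order. Log-modulated kernels were proposed for volatility modelling by \citet{BHP}. We know of no earlier Wong--Zakai theorem for \eqref{eq:ito} at Hurst index zero, or for a singular kernel and a merely Lipschitz $\sigma$.

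Our proof studies the conditional mean of the mesh error $n$ steps ahead and chooses $c_h$ to make it decay like a power of $n$. Along $n=1,2,4,\dots$, this mean approximately follows a heat flow, which we control through its initial condition. Several ingredients are borrowed. The Markov description by forward curves is as in \citet{VZ}. The dyadic martingale decomposition is in the spirit of \citet{MW} and \citet{Le}. The Lipschitz estimate uses an approximate control, as in \citet{HM}. Tuning the initial condition is the stable manifold idea of the renormalization group, and the splitting into controlled low frequencies and dissipated high frequencies resembles the method of \citet{LR}.

Section~\ref{sec:wz} states and proves the convergence theorems. Section~\ref{sec:collapse} treats the uncorrected scheme. Section~\ref{sec:fno} records the consequence for neural operators, and Section~\ref{sec:con} concludes.

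\section{Renormalized Wong--Zakai Approximation}\label{sec:wz}

\subsection{Singular Stochastic Volterra Equations}

Let $B$ be an $m$-dimensional Brownian motion with its usual filtration $(\F_t)$, and let $h\in\{T2^{-n}:n\in\mathbb N\}$. We assume that
\begin{equation}\label{eq:coeff}
b:\R^d\to\R^d\ \text{ and }\ \sigma:\R^d\to\R^{d\times m}\ \text{ are bounded and Lipschitz},\qquad \sigma\sigma^\top\ge C_0^{-1}I .
\end{equation}
The kernel belongs to $C^2((0,T];\R)$. For some $\gamma\in(0,1/2]$ and $0<t_0\le\min(T,1/2)$, it satisfies
\begin{equation}\label{eq:kernel}
0<K(t)\le\frac{C_0}{\sqrt t\,|\log t|^{4}},\qquad
-\frac12\le\frac{tK'(t)}{K(t)}\le\gamma-\frac12,\qquad t^2|K''(t)|\le C_0K(t)
\end{equation}
on $(0,t_0]$. Define
\[
\ell(t):=\sqrt{t\wedge t_0}\,K(t\wedge t_0),\qquad
\Psi(\tau):=\int_0^\tau\ell(t)\log^2(eT/t)\,\frac{dt}t .
\]
Then $\ell$ is nondecreasing, $t^{-\gamma}\ell(t)$ is nonincreasing, $K$ is nonincreasing on $(0,t_0]$, and $\Psi(0+)=0$. On $(0,T]$,
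\begin{equation}\label{eq:Kbounds}
\ell(t)\ge c\sqrt t,\qquad |K(t)|+t|K'(t)|+t^2|K''(t)|\le Ct^{-1/2}\ell(t).
\end{equation}

\begin{theorem}[Renormalized Wong--Zakai convergence]\label{thm:main}
For each $\gamma<1/2$ there is $p_0=p_0(d,\gamma)$ with the following property. Assume \eqref{eq:coeff}, \eqref{eq:kernel}, and $\ell(t)=O(|\log t|^{-p_0})$ as $t\to0$. Then, for all small $h$, there is a bounded Lipschitz map $c_h:\R^d\to\R^d$ such that
\begin{equation}\label{eq:rate}
\sup_{y_0\in\R^d}\Big(\E\sup_{t\le T}|Y^h_t-Y_t|^2\Big)^{1/2}\le C|\log h|^{p_0-4}\,\Psi(h)=O\big(|\log h|^{-1}\big).
\end{equation}
For each $y_0$, the convergence $Y^h\to Y$ also holds uniformly on $[0,T]$ almost surely.
\end{theorem}

For $K(t)=t^{H-1/2}$ we take $\gamma=H$ and obtain the rate $h^H|\log h|^{p_0-2}$. The power of $h$ is optimal: for additive noise and $b=0$, the conditional variance of $Y_h$ given the grid values of $B$ is a positive multiple of $h^{2H}$. If $K(t)=t^{-1/2}|\log t|^{-p}$ near zero, we take $\gamma=1/4$. The theorem then applies for all $p\ge p_0(d,1/4)$, with rate $|\log h|^{p_0-1-p}$.

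\begin{theorem}[Uniformity in the regularization]\label{thm:uniform}
Assume \eqref{eq:coeff}, and let $H\in(0,1/2)$ and $\nu>0$. There are $C,h_0>0$ such that, for all $h\le h_0$ and $\epsilon\in[0,1]$, the equations with kernel $(t+\epsilon)^{H-1/2}$ admit a bounded Lipschitz counterterm $c_{h,\epsilon}$ for which
\[
\sup_{y_0\in\R^d}\Big(\E\sup_{t\le T}|Y^h_t-Y_t|^2\Big)^{1/2}\le Ch^{H-\nu}.
\]
\end{theorem}

Both theorems follow from the next statement. Its constants $c,C$, and the meaning of ``small $h$'', depend only on $T,d,m,\theta$, the constants in \eqref{eq:coeff}--\eqref{eq:kernel}, a lower bound for $K(t_0)$, and an upper bound for $\|K\|_{C^2[t_0,T]}$. An integer is called dyadic if it is a power of two.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:coeff} and \eqref{eq:kernel}, and let $0<\theta<1-\gamma$. There is $p_1=p_1(d,\gamma,\theta)$ such that the following holds for small $h$. Let $N\in[h^{-1/2},t_0/h]$ be dyadic, and put
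\[
S:=N^{(1/2-\theta)_+},\qquad S':=1+h^{-1/2}N^{-\theta},\qquad \eta:=S\ell(Nh)+S'\ell(h).
\]
If $\eta\le|\log h|^{-p_1}$, there is a Lipschitz map $c_h$ with $\|c_h\|_\infty\le|\log h|^{p_1}K(h)$ such that
\[
\sup_{y_0\in\R^d}\Big(\E\sup_{t\le T}|Y^h_t-Y_t|^2\Big)^{1/2}\le C|\log h|^{p_1}\big(S'\ell(h)+\Psi(h)\big).
\]
\end{proposition}

\subsection{Convolution Estimates and Well-Posedness}

For a Lipschitz path $U$ with $U_0=0$, integration by parts gives
\begin{equation}\label{eq:ibp}
(K*dU)_t:=\int_0^tK(t-s)\,dU_s=K(t)U_t-\int_0^tK'(x)(U_t-U_{t-x})\,dx .
\end{equation}
By the next lemma, the right-hand side also provides a continuous version of the stochastic convolutions used below. Put $\varpi(t)=(t\log(eT/t))^{1/2}$ and $[U]=\sup_{s<t}|U_t-U_s|/\varpi(t-s)$.

\begin{lemma}\label{lem:levy}
\begin{enumerate}
\item If $\tau\le T$ and $|U_t-U_s|\le\varpi(|t-s|\wedge\tau)$, then $\|K*dU\|_\infty\le C\Psi(\tau)$.
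\item If $\varphi$ is adapted and left-continuous, then $\E\big[\int_0^\cdot\varphi\,dB\big]^2\le C\,\E\sup_{t\le T}|\varphi_t|^2$, where $[\,\cdot\,]$ is the seminorm above.
\end{enumerate}
\end{lemma}

\begin{proof}
Insert \eqref{eq:Kbounds} into \eqref{eq:ibp}. The integral over $x\le\tau$ is at most $C\Psi(\tau)$. For the other terms, use that $t^{-1/2}\ell(t)$ is nonincreasing and that $\ell(t)\log^2(eT/t)\le C\Psi(t)$.

For $|\varphi|\le1$, the second statement follows from a time change of each coordinate and the square integrability of L\'evy's modulus. In general, let $\varphi^*$ be the running supremum of $|\varphi|$. For $i\in\mathbb Z$, let $\tau_i=\inf\{t:\varphi^*_t>2^{i-1}\}\wedge T$, and let $X_i$ be the seminorm of $\int\varphi1_{\{2^{i-1}<\varphi^*\le2^i\}}dB$. Then $X_i$ is $\F_{\tau_{i+1}}$-measurable and $\E(X_i^2\mid\F_{\tau_i})\le C4^i1_{\{\tau_i<T\}}$. Hence $\sum_i\E(X_i\mid\F_{\tau_i})\le C\varphi_T^*$. The differences $X_i-\E(X_i\mid\F_{\tau_i})$ are orthogonal, and their second moments sum to at most $C\E(\varphi_T^*)^2$.
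\end{proof}

If an integrand is supported on an interval of length $\tau$, the lemma bounds its stochastic convolution in $L^2(\Omega;C[0,T])$ with the factor $C\Psi(\tau)$. Picard iteration on successive short intervals therefore gives a unique continuous solution of \eqref{eq:ito}. Equation \eqref{eq:wz} is well posed pathwise because $K$ is integrable and $\dot B^h$ is bounded.

We next record estimates adapted to the mesh. Write
\[
q:=\log(1/h),\qquad L:=q^2,\qquad\delta_k:=\ell(kh),\qquad\delta:=\delta_1,\qquad I_j:=((j-1)h,jh].
\]
Thus $\delta_k\le\delta_n\le(n/k)^\gamma\delta_k$ for $k\le n$. For a Lipschitz path $U$, define
\[
\sn{U}_j:=\sup_{0\le s<t\le jh}\frac{|U_t-U_s|}{\omega(t-s)},\qquad \omega(t):=\min\Big(\sqrt t,\frac t{\sqrt h}\Big),\qquad
(\K_jU)(t):=\int_0^{jh}K(jh+t-s)\,dU_s .
\]
Up to a constant factor, $\sn U_j$ is bounded by $\sqrt h\|\dot U\|_\infty$ plus the same supremum restricted to grid points. Let $\ell_h(t)=\ell(t)$ for $t\ge h$, and $\ell_h(t)=\delta(t/h)^{1/4}$ for $t<h$. For curves that are continuous on $[0,kh]$ and $C^1$ on $(0,kh]$, set
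\[
\|f\|_k:=\sup_{0<t\le kh}\big(|f(t)|+t|f'(t)|\big),\qquad
\G_k:=\{g:\ t|g'(t)|\le L^2\ell_h(t)\text{ on }(0,kh]\}.
\]
A curve in $\G_k$ has oscillation at most $CL^3\delta_k$ on $[0,kh]$.

\begin{lemma}\label{lem:conv}
Let $j,k\ge1$, $(j+k)h\le T$ and $0<t\le kh$. Then
\[
\sup_{s\le jh}|(K*dU)_s|+\|\K_jU\|_k\le CL\delta_{j+k}\sn U_j,\qquad t|(\K_jU)'(t)|\le C\ell_h(t)\sn U_j .
\]
The bound on $K*dU$ also holds for $k=0$. Moreover,
\begin{equation}\label{eq:good}
g\in\G_{j+k},\quad k\le2j,\quad\sn U_j\le L^{3/2}\quad\Longrightarrow\quad g(jh+\cdot)+\K_jU\in\G_k .
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:ibp} to $K(t+\cdot)$ and $K'(t+\cdot)$. The bounds on the values follow from
$\int_0^{jh}\ell(x)x^{-3/2}\omega(x)\,dx\le CL\delta_j$.
For the derivative, $\ell(x+t)\le\ell(t)((x+t)/t)^{1/2}$ gives
\[
t\int_0^{jh}|K''(x+t)|\,\omega(x)\,dx\le C\ell(t)\sqrt t\int_0^\infty\frac{\omega(x)}{(x+t)^2}\,dx .
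\]
This is at most $C\ell(t)$. For $t<h$ it is also at most $C\delta(t/h)^{1/2}\log(2h/t)\le C\ell_h(t)$. The boundary term $t|K'(jh+t)|\sqrt{jh}$ is at most $Ct\,\ell(t\vee h)/(t\vee h)\le C\ell_h(t)$.

Finally, $t^{-1/2}\ell_h(t)$ is nonincreasing. For $t\le kh\le2jh$, it follows that $t|g'(jh+t)|\le\sqrt{2/3}\,L^2\ell_h(t)$. This proves \eqref{eq:good} for small $h$.
\end{proof}

\subsection{The Effective Drift}\label{sec:drift}

We now work under the hypotheses of Proposition~\ref{prop:main}. Put $\mu=(1-\gamma-\theta)/2$. Let $n_0$ be the least dyadic integer with $n_0^{2\mu}\ge L^{d+10}$, and set
\[
n_1:=n_0^{1/\mu},\qquad\beta:=n_1^{-3},\qquad A:=n_0^2\delta .
\]
Then $L^{d+10}\le n_0\le\sqrt{n_1}$. Since $n_1$ is bounded by a fixed power of $q$, we can choose $p_1=p_1(d,\gamma,\theta)$ with $n_1^7\le q^{p_1}$. Consequently
\begin{equation}\label{eq:small}
\eta\le n_1^{-7},\qquad n_0^5\eta\le\beta .
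\end{equation}
Note also that $1\le S\le S'$. We look for $c_h=h^{-1/2}\kappa$ with $\kappa$ in
\[
\mathcal C:=\{\kappa:\R^d\to\R^d:\ \|\kappa\|_\infty+\delta\Lip\kappa\le A/16\}.
\]
All estimates below are uniform over $\kappa\in\mathcal C$.

Until Section~\ref{sec:completion}, $X$ denotes the solution of the approximating equation with a continuous input curve $g$:
\[
X=g+K*dZ,\qquad dZ_s=\sigma(X_s)\,dB^h_s+\big(b-h^{-1/2}\kappa\big)(X_s)\,ds,\qquad Z_0=0 .
\]
Let $\xi_j=h^{-1/2}(B_{jh}-B_{(j-1)h})$. Write $\E_j$ for conditional expectation given $\F_{jh}$, and $\av_j$ for the average over $I_j$. The forward curve
\[
g_j:=g(jh+\cdot)+\K_jZ,\qquad g_0:=g,
\]
is $\F_{jh}$-measurable. The process $X_{jh+\cdot}$ solves the same equation with input $g_j$ and noise $\xi_{j+1},\xi_{j+2},\dots$.

For $s\in I_j$, put $\widehat X_s=g_{j-1}(s-(j-1)h)$. Since $\int_0^hK\le2\sqrt h\,\delta$,
\begin{equation}\label{eq:cell}
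|X_s-\widehat X_s|\le C\delta(1+|\xi_j|),\qquad s\in I_j .
\end{equation}
Decompose
\begin{equation}\label{eq:decomp}
Z=M+R+\int_0^\cdot b(X_s)\,ds,\qquad M:=\int_0^\cdot\sigma(\widehat X_s)\,dB^h_s .
\end{equation}
On the grid, $M$ is a martingale with conditionally Gaussian increments. The increment of $R$ over $I_j$ is $\sqrt h\,r_j$, where
\begin{equation}\label{eq:r}
r_j=\av_j\big[(\sigma(X)-\sigma(\widehat X))\xi_j-\kappa(X)\big],\qquad |r_j|\le C\delta(1+|\xi_j|)^2+A/16 .
\end{equation}
The same bound holds for $\sqrt h|\dot R|$ on $I_j$.

The \emph{effective drift} at distance $k$ is
\[
a_k(g):=\E r_k .
\]
It depends only on $g|_{[0,kh]}$, and it satisfies
\begin{equation}\label{eq:markov}
|a_k|\le A/8,\qquad \E_jr_{j+k}=a_k(g_j),\qquad a_{j+k}(g)=\E a_k(g_j).
\end{equation}
Our aim is to choose $\kappa$ so that $a_k$ decays like $k^{-\theta}$. Define
\[
\alpha_k:=A\big(k^{-\theta}+n_0k^{-\theta-\mu}\big),\qquad \Delta_k(g,\tilde g):=\|g-\tilde g\|_k+kh^3 .
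\]
Then $\alpha_k\le2n_0^3\delta k^{-\theta}$ for all $k$, and $\alpha_k\le2Ak^{-\theta}$ for $k\ge n_1$. Also $\alpha_k\ge A/4$ for $k\le4n_0$. We say that $(\mathrm H_n)$ holds if, for all $k\le n$ and $g,\tilde g\in\G_k$,
\begin{align}
|a_k(g)|&\le\alpha_k,\label{eq:H1}\\
|a_k(g)-a_k(\tilde g)|&\le L^2\alpha_k\delta_k^{-1}\Delta_k(g,\tilde g).\label{eq:H2}
\end{align}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $Ce^{-cL^2}$. This property is preserved by intersections of $h^{-C}$ events. For a variable bounded by $h^{-C}(1+\max_j|\xi_j|)^2$, the complement contributes at most $h^{10}$ to the $L^q(\Omega)$ norm. The term $kh^3$ in $\Delta_k$ will absorb such contributions. Gaussian tail bounds give $\max_j|\xi_j|\le L$ and $\sn M_{T/h}\le CL$ w.o.p. We also use that a maximum of $h^{-C}$ variables has $L^q$ norm at most $e^C$ times the largest of their $L^q$ norms.

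One case of \eqref{eq:H2} is immediate. On $\{|\xi_1|\le L\}$, the solutions with inputs $g$ and $\tilde g$ satisfy
\[
\sup_{I_1}|X-\tilde X|\le\|g-\tilde g\|_1+C\delta(L+n_0^2)\sup_{I_1}|X-\tilde X| .
\]
The last term can be absorbed by \eqref{eq:small}. Since $a_1(g)=\E\av_1[\sigma(X)\xi_1-\kappa(X)]$, we get
\begin{equation}\label{eq:lip1}
|a_1(g)-a_1(\tilde g)|\le CA\delta^{-1}\Delta_1(g,\tilde g).
\end{equation}

\subsection{Uniform Bounds and Stability}

We first describe a decomposition that turns decay of conditional means into square-root cancellation. For dyadic $k$, let
\[
p(j,k):=k(\lfloor j/k\rfloor-1)_+ .
\]
Then $p(j,1)=j-1$, and $p(j,k)=0$ for $j<2k$. For $j\ge2k$,
\begin{equation}\label{eq:times}
p(j,k)\ge k,\qquad k\le j-p(j,k)<2k,\qquad p(j,k)-p(j,2k)\in\{k,2k\}.
\end{equation}
Let $J$ be an interval of positive integers, and let $k_J$ be the largest dyadic integer not exceeding $\min(|J|,N/2)$. For $\F_{jh}$-measurable variables $x_j$, write
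\begin{equation}\label{eq:dyadic}
x_j=(x_j-\E_{j-1}x_j)+\sum_{k<k_J\text{ dyadic}}\big(\E_{p(j,k)}x_j-\E_{p(j,2k)}x_j\big)+\E_{p(j,k_J)}x_j .
\end{equation}
The term of level $k$ vanishes for $j<2k$. Group the other indices $j\in J$ according to the value $i=\lfloor j/2k\rfloor$. This yields at most $C|J|/k$ martingale differences for the filtration $(\F_{2kih})_i$, each with at most $2k$ summands.

Suppose now that $|J|\le N$, that $\|x_j\|_{L^q}\le\mathsf a+\mathsf b$, and that $\|\E_px_j\|_{L^q}\le\mathsf a(j-p)^{-\theta}+\mathsf b$ for every $p=p(j,k)$. By Burkholder's inequality, level $k$ contributes at most $Cq\sqrt{|J|k}\,(\mathsf ak^{-\theta}+\mathsf b)$ to the sum over $J$. The last term contributes at most $C|J|(\mathsf ak_J^{-\theta}+\mathsf b)$. There are at most $Cq$ levels, so
\begin{equation}\label{eq:sum}
\Big\|\sum_{j\in J}x_j\Big\|_{L^q}\le CL\big(S\mathsf a\sqrt{|J|}+\mathsf b|J|\big).
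\end{equation}

\begin{lemma}\label{lem:apriori}
Let $n\le T/h$, and assume \eqref{eq:H1} for $k\le\min(n,N)$. For every $g\in\G_n$, w.o.p.,
\[
\sn R_n\le n_0^4S'\delta,\qquad\sn Z_n\le L^{3/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. From shorter horizons we only use that the failure probability is at most $h^{10}$, so the constants do not accumulate.

For dyadic $k\le N/4$ and $2k\le j\le n$, put $p=p(j,k)$, $p'=p(j,2k)$, and
\[
T_{j,k}:=a_{j-p}(g_p)1_{\{g_p\in\G_{j-p}\}},\qquad D_{j,k}:=T_{j,k}-\E_{p'}T_{j,k}.
\]
Set $D_{j,k}=0$ for $j<2k$, and $r_j^\circ=r_j1_{\{|\xi_j|\le L\}}$. We have the deterministic bounds $|D_{j,k}|\le4n_0^3\delta k^{-\theta}$ and $|r_j^\circ|\le A$. Apply Azuma's inequality with the grouping described above. There is an event $\Omega_0$ of overwhelming probability on which $\max_j|\xi_j|\le L$, $\sn M_n\le CL$, and
\[
\Big|\sum_{j\in J}(r^\circ_j-\E_{j-1}r^\circ_j)\Big|\le CLA\sqrt{|J|},\qquad
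\Big|\sum_{j\in J}D_{j,k}\Big|\le CLn_0^3\delta k^{1/2-\theta}\sqrt{|J|}
\]
for all $J\subset\{1,\dots,n\}$ and all dyadic $k<k_J$.

On $\Omega_0$ we prove the bounds successively at times $i=1,\dots,n$. Suppose that $\sn Z_{i-1}\le L^{3/2}$, which is vacuous for $i=1$. By \eqref{eq:good} and \eqref{eq:times}, $g_p\in\G_{j-p}$ whenever $j\le i$ and $p=p(j,k)$. Thus, for $2k\le j\le i$,
\[
\big|\E_pr_j-\E_{p'}r_j-D_{j,k}\big|\le\mathbb P\big(g_p\notin\G_{j-p}\mid\F_{p'h}\big)\le h^{10}.
\]
The last inequality uses the induction hypothesis with input $g_{p'}\in\G_{j-p'}$ and horizon $p-p'<n$, together with \eqref{eq:good}. Also $|\E_{j-1}(r_j-r_j^\circ)|\le h^{10}$. For $J\subset\{1,\dots,i\}$, formula \eqref{eq:dyadic} now gives
\[
\Big|\sum_{j\in J}r_j\Big|\le Cn_0^3\delta\big(L^2S\sqrt{|J|}+|J|k_J^{-\theta}\big)\le CL^2n_0^3S'\delta\sqrt{|J|}.
\]
Hence $\sn R_i\le n_0^4S'\delta\le1$. By \eqref{eq:decomp}, $\sn Z_i\le CL\le L^{3/2}$.
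\end{proof}

We will also shift the noise. Let $v=(v_j)_{j\le n}$ be deterministic, with $|v_j|\le\nu$ and $n\nu^2\le1$. The law of $(\xi_j+v_j)_{j\le n}$ has a density with second moment at most $e$ relative to the unshifted law. Hence Lemma~\ref{lem:apriori} remains valid for the shifted equation. Shifting $i$ coordinates changes the law by at most $C\nu\sqrt i$ in total variation. Let $a_k^v$ be the effective drift of the shifted equation.

\begin{lemma}\label{lem:shift}
Let $k\le n\le N$, and assume \eqref{eq:H1} up to index $k$. For $g\in\G_k$,
\[
|a^v_k(g)-a_k(g)|\le CLn_0^3S\delta\nu+h^9 .
\]
\end{lemma}

\begin{proof}
Let $z_i$ be the mean of $r_k$ when only the first $k-i$ coordinates are shifted. Thus $z_0=a_k^v(g)$ and $z_k=a_k(g)$. By \eqref{eq:r} and the Cauchy--Schwarz inequality, $|z_0-z_1|\le CA\nu$.

Let $i\le k/2$ and $i<i'\le\min(4i,k)$. Both $z_i$ and $z_{i'}$ are expectations of $a_i(g_{k-i})$, under laws at total variation distance at most $C\nu\sqrt i$. Under either law, $g_{k-i}\in\G_i$ w.o.p. Therefore $|z_i-z_{i'}|\le C\alpha_i\nu\sqrt i+2h^{10}$. Sum along the dyadic integers $i\le k/2$, taking $i'=k$ in the last step.
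\end{proof}

The next lemma says that, up to time $Nh$, perturbations propagate almost as they would for additive noise.

\begin{lemma}\label{lem:stability}
Let $j,k\ge1$ and $n=j+k\le N$, and assume $(\mathrm H_j)$. Let $g,\tilde g\in\G_n$ satisfy $\Delta:=\Delta_n(g,\tilde g)\le1$. Drive the solution with input $g$ by $\xi$, and the solution with input $\tilde g$ by $\xi+v$. Put $f=\tilde g-g$ and $y=\tilde g(nh)$, and let $V$ be the path from $0$ with slope $h^{-1/2}v_i$ on $I_i$. Then
\[
\E\big\|\tilde g_j-g_j-f(jh+\cdot)-\sigma(y)\K_jV\big\|_k\le\beta\big(\Delta+\delta_n\nu\sqrt n\big).
\]
\end{lemma}

\begin{proof}
Set
\[
W:=\tilde Z-Z-\sigma(y)V,\qquad D:=\Delta+L\delta_n\big(\sn W_j+\nu\sqrt n\big).
\]
The coefficients are bounded, so $\|D\|_{L^q}<\infty$. By Lemma~\ref{lem:conv}, $|\tilde X-X|\le CD$ on $[0,jh]$, and $\Delta_{i-p}(g_p,\tilde g_p)\le CD$ for $p<i\le j$.

The increment of $W$ over $I_i$, divided by $\sqrt h$, is $x_i+w_i$, where
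\begin{align*}
x_i&=\av_i\big[(\sigma(\tilde X)-\sigma(X))\xi_i-\kappa(\tilde X)+\kappa(X)\big],\\
w_i&=\av_i\big[(\sigma(\tilde X)-\sigma(y))v_i+\sqrt h\,(b(\tilde X)-b(X))\big].
\end{align*}
By Lemma~\ref{lem:apriori}, $|\tilde X-y|\le CL^3\delta_n$ w.o.p. Hence
\[
\sqrt n\,\|w_i\|_{L^q}\le CL^2\|D\|_{L^q},\qquad
\|x_i\|_{L^q}+\sqrt h\,\big\|\sup|\dot W|\big\|_{L^q}\le Cn_0^2\|D\|_{L^q}.
\]

On $I_i$, the process $\sigma(\widehat X)$ and its counterpart for $\tilde X$ are independent of $\xi_i$. Comparing $x_i$ with \eqref{eq:r} and using \eqref{eq:cell}, we find
\[
\E_px_i=a^{v(p)}_{i-p}(\tilde g_p)-a_{i-p}(g_p)+O(\delta\nu),\qquad v(p):=(v_{p+1},v_{p+2},\dots).
\]
If $p$ is one of the conditioning times in \eqref{eq:dyadic}, both curves belong to $\G_{i-p}$ w.o.p. By \eqref{eq:H2} and Lemma~\ref{lem:shift}, we may therefore apply \eqref{eq:sum} with
\[
\mathsf a=CL^2n_0^3\|D\|_{L^q},\qquad\mathsf b=CLn_0^3S\delta\nu .
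\]
Take the maximum over $J$ and use $L\delta\nu\sqrt n\le D$. This gives $\|\sn W_j\|_{L^q}\le CL^3n_0^3S\|D\|_{L^q}$. Since $S\delta_n\le\eta$,
\[
L\delta_n\|\sn W_j\|_{L^q}\le CL^4n_0^3\eta\,\big(\Delta+L\delta_n\|\sn W_j\|_{L^q}+L\delta_n\nu\sqrt n\big).
\]
By \eqref{eq:small}, the middle term can be absorbed. The curve in the statement is $\K_jW$, so Lemma~\ref{lem:conv} and \eqref{eq:small} finish the proof.
\end{proof}

\subsection{Reduction to a Gaussian Recursion}

Write $\bar a_n(y)$ for the value of $a_n$ at the constant curve $y$. We show that the functionals $a_n$ are governed by the functions $\bar a_n:\R^d\to\R^d$. The first step uses ellipticity to deduce \eqref{eq:H2} from \eqref{eq:H1}.

\begin{lemma}\label{lem:lip}
Let $n\le N$. If $(\mathrm H_{n-1})$ holds and $|a_n|\le\alpha_n$ on $\G_n$, then $(\mathrm H_n)$ holds.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:stability}. We may assume $\Delta<2\delta_n/L^2$, since otherwise \eqref{eq:H2} follows from $|a_n|\le\alpha_n$.

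Suppose that $n<2L$. Then $|a_n(g)-a_n(\tilde g)|\le CA\delta^{-1}\Delta$. For $n=1$ this is \eqref{eq:lip1}. For $n>1$, combine \eqref{eq:lip1} and \eqref{eq:markov} with Lemma~\ref{lem:stability} for $k=1$ and $v=0$. This bound suffices because $\alpha_n/\delta_n\ge A/(n\delta)$.

Now let $n\ge2L$, and put $k=\lfloor n/L\rfloor$ and $j=n-k$. Take $v_i=\bar v$ for $i\le n/2$, and $v_i=0$ otherwise. Choose $\bar v$ so that
\[
F(t):=f(t)+\sigma(y)\bar v\,h^{-1/2}\int_0^{\lfloor n/2\rfloor h}K(t-s)\,ds
\]
vanishes at $t=nh$. The scalar factor multiplying $\sigma(y)\bar v$ at that time is at least $c\sqrt n\,\delta_n$. By ellipticity, we can therefore arrange $\nu\sqrt n\le C\Delta/\delta_n\le1$, with $\nu=|\bar v|$.

On $[3nh/4,nh]$ we have $|F'|\le C\Delta/(nh)$. Hence $\|F(jh+\cdot)\|_k\le C\Delta/L$, and Lemma~\ref{lem:stability} gives $\E\Delta_k(g_j,\tilde g_j)\le C\Delta/L$. Both curves belong to $\G_k$ w.o.p. Use total variation to remove the shift, and then apply \eqref{eq:H2} at index $k$:
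\begin{align*}
|a_n(\tilde g)-a_n(g)|
&\le|a_n(\tilde g)-\E a_k(\tilde g_j)|+\E|a_k(\tilde g_j)-a_k(g_j)|\\
&\le C\alpha_k\frac\Delta{\delta_n}+CL\frac{\alpha_k}{\delta_k}\Delta+Ch^{10}
\le C\big(L+L^{2-\mu}\big)\frac{\alpha_n}{\delta_n}\Delta .
\end{align*}
The last step uses $\alpha_k\le(2L)^{\theta+\mu}\alpha_n$, $\delta_n\le(2L)^\gamma\delta_k$, and $\theta+\mu+\gamma=1-\mu$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $n\in[n_0,N]$ be dyadic, and assume $(\mathrm H_{n-1})$. For $g\in\G_n$,
\[
|a_n(g)-\bar a_n(g(nh))|\le L^{-d-3}An^{-\theta}.
\]
\end{lemma}

\begin{proof}
Take $\tilde g\equiv g(nh)$ and $v=0$ in Lemma~\ref{lem:stability}. Then $\Delta\le CL^3\delta_n\le1$. For $k\le n/2$ and $j=n-k$, we also have $\|f(jh+\cdot)\|_k\le CL^2\delta_nk/n$. Therefore
\[
\E\Delta_k(g_j,\tilde g_j)\le CL^3\delta_n(k/n+\beta).
\]
If $n\ge n_0n_1$, choose $k=n/n_0\ge n_1$. By \eqref{eq:markov} and \eqref{eq:H2}, the difference is at most
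\[
CL^5Ak^{-\theta}n_0^{\gamma-1}=CL^5n_0^{-2\mu}An^{-\theta}.
\]
If $n<n_0n_1$, choose $k=1$. Then $\beta\le1/n$, and \eqref{eq:lip1} bounds the difference by $CL^3An^{\gamma-1}\le CL^3n_0^{-2\mu}An^{-\theta}$. In both cases the definition of $n_0$ gives the claim.
\end{proof}

For $s\ge0$, define $P_s\varphi(y):=\E\varphi(y+\sqrt s\,\sigma(y)\xi_1)$. Let $w(t)$ be the variance of one coordinate of $(K*dB^h)_t$, and put
\[
P_*:=\frac1h\int_{I_{n_0}}P_{w(t)}\,dt,\qquad s_n:=\int_{nh}^{2nh}\ell(t)^2\,\frac{dt}t,\qquad \Sigma_n:=\int_h^{nh}\ell(t)^2\,\frac{dt}t .
\]
The sequence $s_n$ is nondecreasing, $\delta_n^2\log2\le s_n\le C\delta_n^2$, and $\Sigma_{2n}=\Sigma_n+s_n$.

Replacing $B$ by $B^h$ in a Wiener integral replaces the integrand by its averages over the mesh intervals. On each interval, this lowers the variance by at most $h$ times the squared oscillation of the integrand. Since $K$ is monotone, a coordinate of $(\K_nB^h)(nh)$ has variance in $[s_n-\delta_n^2/n,\,s_n]$ whenever $2n\le N$. Similarly,
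\begin{equation}\label{eq:var}
|w(t)-\Sigma_{n_0}|\le C\delta^2,\qquad t\in I_{n_0}.
\end{equation}
Indeed, the two intervals nearest to $t$ contribute at most $h^{-1}(\int_0^{2h}K)^2\le C\delta^2$. On the other intervals, the averaging and the change of integration limits cost at most $ChK(h)^2=C\delta^2$.

\begin{lemma}\label{lem:recursion}
Define $e_{n_0}:=\bar a_{n_0}+P_*\kappa$, and $e_{2n}:=\bar a_{2n}-P_{s_n}\bar a_n$ for dyadic $n\in[n_0,N/2]$.
\begin{enumerate}
\item $\|e_{n_0}\|_\infty\le L^{-d-2}An_0^{-\theta}$.
\item If $(\mathrm H_n)$ holds and $\|\bar a_n\|_\infty\le An^{-\theta}$, then $\|e_{2n}\|_\infty\le L^{-d-2}A(2n)^{-\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $g\equiv y$, and let $n=n_0$ in the first case. Lemma~\ref{lem:apriori} applies in both cases, because \eqref{eq:H1} is automatic for $k\le4n_0$. Thus $|\widehat X-y|\le L^3\delta_n$ on $[0,nh]$ w.o.p. We have
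\[
Z-\sigma(y)B^h=R+\int_0^\cdot b(X)\,ds+\int_0^\cdot(\sigma(\widehat X)-\sigma(y))\,dB^h .
\]
Burkholder's inequality and $\sqrt{nh}\le C\delta_n$ give
\[
\E\sn{Z-\sigma(y)B^h}_n\le Cn_0^4S'\delta+CL^5\delta_n\le Cn_0^4\eta .
\]
By Lemma~\ref{lem:conv} and \eqref{eq:small}, replacing $Z$ by $\sigma(y)B^h$ changes $g_n(nh)$, and each $X_t$ with $t\le nh$, by at most $\beta\delta_n$ in $L^1$.

For the first statement, \eqref{eq:cell} and \eqref{eq:r} now give
\[
|e_{n_0}(y)|\le C\delta+A\delta^{-1}\beta\delta_{n_0}\le CAn_0^{-2}.
\]

For the second statement, start from $\bar a_{2n}(y)=\E a_n(g_n)$, where $g_n\in\G_n$ w.o.p. We make three replacements. Replacing $a_n(g_n)$ by $\bar a_n(g_n(nh))$ costs $L^{-d-3}An^{-\theta}+h^{10}$, by Lemma~\ref{lem:local}. Replacing $Z$ by $\sigma(y)B^h$ costs $CL^2\alpha_n\beta\le CL^2n_0\beta An^{-\theta}$, by \eqref{eq:H2}. The argument of $\bar a_n$ is then Gaussian, and replacing its variance parameter by $s_n$ costs $Cn^{-1}\|\bar a_n\|_\infty$, by total variation. The sum is within the asserted bound.
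\end{proof}

\subsection{Construction of the Counterterm}

We next solve the linear recursion with prescribed errors. Low frequencies of an error are cancelled in advance through $\kappa$, and high frequencies are left to decay. At Hurst index zero there is no gap between the two regimes, so the cutoff must be sharp. Its cost is only a power of $L$.

For a family $e=(e_n)$ of bounded continuous maps $\R^d\to\R^d$, indexed by dyadic $n\in[n_0,N]$, put $\|e\|_\theta=\max_nn^\theta\|e_n\|_\infty$.

\begin{lemma}\label{lem:inverse}
There is a linear map $e\mapsto(\kappa,u)$ such that
\begin{gather}
u_{n_0}+P_*\kappa=e_{n_0},\qquad u_{2n}-P_{s_n}u_n=e_{2n}\quad(n_0\le n\le N/2),\label{eq:linear}\\
\|\kappa\|_\infty+\delta\Lip\kappa+\|u\|_\theta\le CL^{d+1}\|e\|_\theta .\label{eq:linearbound}
\end{gather}
On bounded sets, this map is continuous for locally uniform convergence.
\end{lemma}

\begin{proof}
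\emph{Constant coefficients.} If $\sigma$ is constant, a linear change of variables reduces to $\sigma\sigma^\top=I$. Then $P_s$ has Fourier multiplier $e^{-s|\zeta|^2/2}$. We use this formula also for $s<0$, on functions with bounded spectrum. Fix a smooth $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For dyadic $j\in[n_0,N]$, let $\Pi_j$ have multiplier
\[
\psi(L(x-1)),\qquad x:=\frac{s_j|\zeta|^2}{2\theta\log2}.
\]
We claim that the following operator norm bounds on $L^\infty$ hold for dyadic $n\in[1,N]$:
\begin{equation}\label{eq:dichotomy}
\begin{aligned}
\|P_{\Sigma_n-\Sigma_j}\Pi_j\|&\le CL^d(j/n)^\theta&&(n\le j),\\
\|P_{\Sigma_n-\Sigma_j}(1-\Pi_j)\|&\le CL^d(j/n)^\theta&&(n\ge j).
\end{aligned}
\end{equation}
Write $n=2^ij$, so that $|i|\le L$. Monotonicity of $s_n$ gives $\Sigma_n-\Sigma_j\ge is_j$ for either sign of $i$. The forward heat flow is a contraction, so it suffices to treat $P_{is_j}$. Its multiplier is $(j/n)^\theta2^{-i\theta(x-1)}$.

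After a dilation we may take $x=|\zeta|^2$. For $i\le0$, the function $2^{-i\theta(x-1)}\psi(L(x-1))$ is supported in $\{x\le1+1/L\}$, and its derivatives up to order $d$ are bounded by $CL^d$. For $i\ge1$, the derivatives of $2^{-i\theta(x-1)}(1-\psi(L(x-1)))$ up to order $d$ are bounded by $CL^d(1+|\zeta|)^d2^{-\theta x}$. Both functions have $H^d$ norm at most $CL^d$, so their convolution kernels have $L^1$ norm at most $CL^d$. The remaining operator $1-\Pi_j$ is bounded by subtraction. This proves \eqref{eq:dichotomy}.

Write $P_*=QP_{\Sigma_{n_0}}$, where $Q$ has multiplier
\[
\frac1h\int_{I_{n_0}}\exp\Big(-\tfrac12\big(w(t)-\Sigma_{n_0}\big)|\zeta|^2\Big)\,dt .
\]
By \eqref{eq:var}, this multiplier is bounded below on $\{|\zeta|\le3/\delta\}$, and it has bounded derivatives there as a function of $\delta\zeta$. Every $\Pi_j$ has spectrum in $\{|\zeta|\le2/\delta\}$. On functions with that spectrum, $Q^{-1}$ and $\delta\nabla Q^{-1}$ therefore have $L^\infty$ operator norm at most $C$. Define
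\[
\kappa:=\sum_jQ^{-1}P_{-\Sigma_j}\Pi_je_j,\qquad
u_n:=\sum_{j\le n}P_{\Sigma_n-\Sigma_j}(1-\Pi_j)e_j-\sum_{j>n}P_{\Sigma_n-\Sigma_j}\Pi_je_j .
\]
Substitution verifies \eqref{eq:linear}. There are at most $L$ indices $j$, and $\Sigma_1=0$. Hence \eqref{eq:dichotomy} gives \eqref{eq:linearbound}.

\emph{Variable coefficients.} Put $r=\sqrt{\delta_N}$. Take a smooth nonnegative partition of unity $\chi_z(y)=\chi(y/r-z)$, $z\in\mathbb Z^d$, with $\chi$ compactly supported. Let $(\kappa^z,u^z)$ be the solution constructed above for the constant matrix $\sigma(rz)$, and let $P_s^z$ be the corresponding operators. Set $(\kappa,u)=\sum_z\chi_z\,(\kappa^z,u^z)$. Since $r\ge\delta$, the bound \eqref{eq:linearbound} persists.

For uniformly bounded functions $\varphi^z$,
\[
\Big\|P_s\sum_z\chi_z\varphi^z-\sum_z\chi_zP_s^z\varphi^z\Big\|_\infty\le C\Big(\frac{\sqrt s}r+r\Big)\sup_z\|\varphi^z\|_\infty .
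\]
The first term comes from $\sum_z|\chi_z(y)-\chi_z(y')|\le C|y-y'|/r$. The second bounds the total variation distance between centred Gaussian laws with covariances $s\,\sigma\sigma^\top(y)$ and $s\,\sigma\sigma^\top(rz)$, for $y$ in the support of $\chi_z$. It uses ellipticity and the Lipschitz continuity of $\sigma$.

All variance parameters in \eqref{eq:linear} are at most $CL\delta_N^2$. Thus $(\kappa,u)$ solves \eqref{eq:linear} with $e+\mathcal Ee$ in place of $e$, where $\mathcal E$ is linear and
\[
\|\mathcal Ee\|_\theta\le CL^{d+2}n_0\sqrt{\delta_N}\,\|e\|_\theta\le\tfrac12\|e\|_\theta
\]
by \eqref{eq:small}. Precomposing with the Neumann series for $(1+\mathcal E)^{-1}$ gives an exact solution. Each operator used preserves bounded locally uniform convergence, and the series converges in operator norm. This proves the continuity statement.
\end{proof}

\begin{proposition}\label{prop:fixed}
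There is $\kappa\in\mathcal C$ for which $(\mathrm H_N)$ holds.
\end{proposition}

\begin{proof}
For $\kappa\in\mathcal C$, let $e(\kappa)$ be the family defined in Lemma~\ref{lem:recursion}. Project each $e_n(\kappa)$ pointwise onto the ball of radius $L^{-d-2}An^{-\theta}$, and apply Lemma~\ref{lem:inverse} to the projected family. Call the result $(\Phi(\kappa),u(\kappa))$. By \eqref{eq:linearbound}, $\Phi(\kappa)\in\mathcal C$ and $\|u(\kappa)\|_\theta\le A/16$.

The set $\mathcal C$ is convex, and it is compact for locally uniform convergence. For fixed $h$ and a fixed noise, the solution with constant input $y$ depends continuously on $(\kappa,y)\in\mathcal C\times\R^d$. By dominated convergence, so does $\bar a_n(y)$. Hence $\Phi$ is continuous, and the Schauder--Tychonoff theorem gives a fixed point $\kappa$. Write $u=u(\kappa)$.

It remains to show that the projections are inactive. We prove $(\mathrm H_n)$ by induction on $n\le N$. For dyadic $n\ge n_0$, we prove at the same time that
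\begin{equation}\label{eq:strong}
\bar a_n=u_n,\qquad\sup_{\G_n}|a_n|\le An^{-\theta}/8 .
\end{equation}

If $n<4n_0$, then $|a_n|\le A/8\le\alpha_n$. Otherwise choose a dyadic $k\in(n/4,n/2]$. For $g\in\G_n$, Lemma~\ref{lem:apriori} and \eqref{eq:good} give $g_{n-k}\in\G_k$ w.o.p. By \eqref{eq:markov} and \eqref{eq:strong} at index $k$,
\[
|a_n(g)|\le Ak^{-\theta}/8+h^{10}\le\alpha_n .
\]
In either case, Lemma~\ref{lem:lip} yields $(\mathrm H_n)$.

If $n\ge n_0$ is dyadic, Lemma~\ref{lem:recursion} and the induction hypothesis show that the projection leaves $e_n$ unchanged. For $n=n_0$, the first equation of \eqref{eq:linear} and $\Phi(\kappa)=\kappa$ give $\bar a_n=u_n$. For $n>n_0$, the second equation and $\bar a_{n/2}=u_{n/2}$ give the same conclusion. Lemma~\ref{lem:local} then proves the bound in \eqref{eq:strong}.
\end{proof}

\subsection{Completion of the Proof}\label{sec:completion}

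\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $c_h=h^{-1/2}\kappa$, with $\kappa$ from Proposition~\ref{prop:fixed}. Then $\|c_h\|_\infty\le n_0^2K(h)$. With $g\equiv y_0$ we have $X=Y^h$. Lemma~\ref{lem:apriori} with $n=T/h$, together with Lemma~\ref{lem:conv}, gives
\[
\big(\E\|K*dR\|_\infty^2\big)^{1/2}\le CLn_0^4S'\delta .
\]

Let $\bar\sigma$ be the predictable step process equal to $\av_j\sigma(\widehat X)$ on $I_j$, and put $\bar M=\int_0^\cdot\bar\sigma\,dB$. The path $M-\bar M$ vanishes on the grid. Its increments are therefore bounded by $C(\max_j|\xi_j|+[\bar M])\,\varpi(|t-s|\wedge h)$. By Lemma~\ref{lem:levy},
\[
\big(\E\|K*d(M-\bar M)\|_\infty^2\big)^{1/2}\le CL\Psi(h).
\]

Write $Y=y_0+K*dU$. For $0<s\le h$, the increment $Y_t-Y_{t-s}$ is the convolution of $K$ with the differential of $U_\cdot-U_{(\cdot-s)_+}$. By Lemma~\ref{lem:levy}, it is bounded by $C[U]\Psi(h)$, and $[U]$ is bounded in $L^2$. Together with \eqref{eq:cell}, this gives
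\[
\sup_{I_j}|\bar\sigma-\sigma(Y)|\le C\sup_{I_j}|Y^h-Y|+C\delta(1+|\xi_j|)+C[U]\Psi(h).
\]

Now
\[
Y^h-Y=K*\big((b(Y^h)-b(Y))\,ds+(\bar\sigma-\sigma(Y))\,dB\big)+K*dR+K*d(M-\bar M).
\]
Fix $\tau=T2^{-k}\ge h$, and put $E_i=(\E\sup_{t\le i\tau}|Y^h_t-Y_t|^2)^{1/2}<\infty$. Split the first convolution at time $(i-1)\tau$ and apply Lemma~\ref{lem:levy} to both parts. We obtain
\[
E_i\le Cq^{p_1}\big(S'\delta+\Psi(h)\big)+CE_{i-1}+C\Psi(\tau)E_i,\qquad E_0=0 .
\]
Choose $\tau$, independently of $h$, so that $C\Psi(\tau)\le1/2$. A fixed number of iterations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=(3-2\gamma)/4\in(1/2,1-\gamma)$ and $p_0=p_1+4$. Let $N$ be the least dyadic integer above $h^{-1/(2\theta)}$. Then $S=1$, $S'\le2$, and $Nh\le2h^{1-1/(2\theta)}$. It follows that $\eta\le C|\log h|^{-p_0}$, so Proposition~\ref{prop:main} applies. Since $\ell(h)\le C\Psi(h)\le C|\log h|^{3-p_0}$, we obtain \eqref{eq:rate}. The squared errors are summable along $h=T2^{-n}$, which gives almost sure convergence.
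\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The kernels $(t+\epsilon)^{H-1/2}$ satisfy \eqref{eq:kernel} with $\gamma=1/2$ and $\ell(t)\le t^H$. All relevant constants are uniform in $\epsilon\in[0,1]$. For small $a>0$, take $\theta=1/2-a$, and let $N$ be the least dyadic integer above $h^{-1+2a/H}$. Then
\[
S\ell(Nh)\le Ch^a,\qquad S'\ell(h)\le Ch^{H-a-a/H},\qquad\Psi(h)\le Ch^H|\log h|^2 .
\]
Apply Proposition~\ref{prop:main} with $a+a/H<\min(\nu,H/2)$.
\end{proof}

Global bounds on the coefficients are needed only for the rate.

\begin{corollary}
Let $K$ be as in Theorem~\ref{thm:main}. Let $b$ and $\sigma$ be locally Lipschitz on an open set $O\subset\R^d$, with $\sigma\sigma^\top$ invertible on $O$. There are bounded Lipschitz maps $c_h$ with the following property. If \eqref{eq:ito} has a continuous $O$-valued solution on $[0,T]$, then $Y^h$ exists on $[0,T]$ with probability tending to one, and $Y^h\to Y$ uniformly in probability.
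\end{corollary}

\begin{proof}
Take smooth cutoffs $0\le\chi_i\le1$, compactly supported in $O$ and equal to $1$ on open sets $O_i\uparrow O$. Add $d$ Brownian coordinates. The drift $\chi_ib$ and the diffusion matrix $(\chi_i\sigma,(1-\chi_i)I)$ satisfy \eqref{eq:coeff}. The modified solutions agree with the original ones until they leave $O_i$. Use the counterterm of the $i$th system, and let $i=i(h)\to\infty$ so slowly that the bound \eqref{eq:rate} still tends to zero.
\end{proof}

\section{Collapse of the Uncorrected Approximation}\label{sec:collapse}

For a regular kernel, omitting the counterterm only changes the drift of the limit. For a singular kernel it can remove all randomness. This is comparable to the triviality result of \citet{HRW} for the Allen--Cahn equation.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $K(t)=t^{H-1/2}$ with $H\in(0,1/2)$. Let $b$ be bounded and Lipschitz, $\sigma\in C_b^2$, and $c_h=0$. Suppose that $\rho=\frac12\sum_iD\sigma_i\,\sigma_i$ satisfies, for some $c_*,r_*>0$,
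\[
\rho(y_*)=0,\qquad\langle\rho(y),y-y_*\rangle\le-c_*|y-y_*|^2\quad\text{for }|y-y_*|\le r_* .
\]
If $|y_0-y_*|<r_*$, then $\sup_{t_1\le t\le T}|Y^h_t-y_*|\to0$ almost surely for every $t_1\in(0,T]$.
\end{theorem}

For example, let $\sigma(y)=2+\cos y$ and $|y_0|<\pi$. Then $Y^h_t\to0$ for every $t>0$, whatever the bounded Lipschitz drift.

\begin{proof}
We use \eqref{eq:cell}--\eqref{eq:r} with $\kappa=0$ and $\delta=h^H$. These formulas do not require ellipticity. The following estimates hold w.o.p., and hence almost surely for all small $h$.

Since $\sn M_{T/h}\le CL$, Lemma~\ref{lem:conv} bounds the oscillation of $K*dM$ on a mesh interval by $CL\delta$. The density $\dot R+b(X)$ is bounded by $CL^2\delta h^{-1/2}$, so its convolution has oscillation at most $CL^2\delta^2$ there. Thus $X=Y^h$ has oscillation at most $CL\delta$ on each $I_j$. Taylor's formula in \eqref{eq:r}, as in \citet{LJP}, gives
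\[
r_j=\frac{\sqrt h\,\lambda}2\sum_{i,l}(D\sigma_i\,\sigma_l)(X_{(j-1)h})\,\xi_j^i\xi_j^l+O(L^3\delta^2),\qquad
\lambda:=\frac2{h^2}\int_0^h(h-s)K(s)\,ds .
\]
Here $\lambda$ is a positive multiple of $h^{H-1/2}$. Centre the quadratic term and apply Azuma's inequality to its truncated martingale part. We obtain
\[
dZ=\lambda\big(\rho(X)+e\big)\,dt+dU,\qquad\|e\|_\infty\le CL^3\delta,\qquad\sn U_{T/h}\le CL .
\]

Since $\rho$ is Lipschitz, we can fix $a>0$ and $\vartheta<1$ such that $F(x):=x+\rho(y_*+x)/a$ satisfies $|F(x)|\le\vartheta|x|$ for $|x|\le r_*$. Put $\Lambda=a\lambda$, and let $k$ solve $k+\Lambda K*k=K$. The resolvent of a completely monotone kernel is completely monotone \citep[Chapter~5, Theorem~3.1]{GLS}. In particular, $k$ is nonnegative and nonincreasing. The Laplace transform gives $\Lambda\int_0^\infty k=1$. Hence $k(t)\le\min(K(t),1/(\Lambda t))$. By scaling, $\phi(t):=\Lambda\int_t^\infty k\to0$ as $h\to0$, for each $t>0$.

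Variation of constants for $x=X-y_*$ gives
\[
x=\phi\,x_0+\Lambda k*\big(F(x)+e/a\big)+k*dU .
\]
Monotonicity of $k$ implies
\[
\|k*dU\|_\infty\le CL\int_0^\infty k(s)s^{-1/2}\,ds\le CL\Lambda^{-H/(H+1/2)}\longrightarrow0 .
\]
Up to the first time that $|x|=r_*$, we therefore have
\[
|x_t|\le\phi(t)|x_0|+(1-\phi(t))\vartheta r_*+o(1)<r_* .
\]
So that time does not occur. Splitting the convolution at lag $\tau>0$ now gives
\[
\sup_{[t+\tau,T]}|x|\le\vartheta\sup_{[t,T]}|x|+2r_*\phi(\tau)+o(1).
\]
Iterate $i$ times with $\tau=t_1/i$. Then $\limsup_{h\to0}\sup_{[t_1,T]}|x|\le\vartheta^ir_*$, and $i$ is arbitrary.
\end{proof}

\section{Approximation Theorem for Singular SVIEs}\label{sec:fno}

We use two results stated in \citet{LJP}. By their Theorems~4.1 and~4.2, the deterministic Volterra solution map is continuous from $H^1$ to $L^2$ when the kernels are square integrable and the coefficients are Lipschitz. By their Theorem~3.1, due to \citet{LKP}, mirror-padded Fourier neural operators (MFNOs) approximate any continuous map from $H^1$ to $L^2$ uniformly on compact sets.

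\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}, and fix $y_0\in\R^d$, $\epsilon,\epsilon'\in(0,1)$ and $M\in\mathbb N$. There are $M_0\in\mathbb N$, an MFNO $\mathcal N$ and an event $D$ with $\mathbb P(D)>1-\epsilon'$ such that
\[
\E\big(\|Y-\mathcal N(y_0,B^h)\|_{L^2}^2\mid D\big)<\epsilon^2,\qquad h=T2^{-n},\quad M_0\le n\le M_0+M .
\]
\end{corollary}

\begin{proof}
Choose $h_0=T2^{-M_0}$ with $\E\|Y-Y^{h_0}\|_{L^2}^2<(1-\epsilon')\epsilon^2/4$. Let $G$ interpolate the driving path at mesh $h_0$ and then solve \eqref{eq:wz} with counterterm $c_{h_0}$. This map is continuous from $H^1$ to $L^2$, and $G(y_0,B^h)=Y^{h_0}$ for all $h\le h_0$. The finitely many inputs under consideration lie in a finite-dimensional space. They therefore lie in a fixed compact set on an event $D$ of probability greater than $1-\epsilon'$. Approximate $G$ within $\epsilon/2$ on that set.
\end{proof}

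\section{Conclusion}\label{sec:con}

For nondegenerate noise, a single deterministic vector field renormalizes the Wong--Zakai approximation of a singular SVIE. Lipschitz coefficients suffice for every positive Hurst index, and the construction continues to work at Hurst index zero under logarithmic damping. Without renormalization, the same scheme can converge to a constant.

Three questions remain. The exponent $p_0$ given by the proof is large, so we do not cover the full range $p>1$ of \citet{BHP}. The counterterm comes from a compactness argument and is not explicit. Finally, ellipticity is used in both Lemma~\ref{lem:lip} and Lemma~\ref{lem:inverse}, and we do not know whether the theorem holds for degenerate Lipschitz coefficients.

\end{document}
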